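# A SHORT PROOF OF THE SECOND-ORDER CONDITIONS FOR SPATIO-TEMPORALLY SPARSE CONTROL OF SEMILINEAR PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box-constrained control problems for semilinear parabolic equations in at most three space dimensions are considered, with one of three sparsity-promoting norms in the objective. The second-order necessary and sufficient conditions of Casas, Herzog and Wachsmuth are proved under the original assumptions by one short argument. It rests on writing the three norms as a single mixed norm, which is expanded by the Pythagorean theorem. The argument also gives a sufficient condition in the case those authors left open, directional sparsity without a Tikhonov term, for local optimality in the sense of $L^\infty(\Omega;L^2(0,T))$.

## 1. Introduction

This paper is concerned with second-order optimality conditions for the problem

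$$(\mathrm P_\nu)\qquad \begin{cases}\text{Minimize}\quad J_\nu(u)=F_\nu(u)+\mu\,j(u),\\ u\in\mathbb K=\{u\in L^\infty(\Omega_T):\alpha\le u\le\beta\ \text{ a.e.}\},\end{cases}$$

where $\Omega_T=\Omega\times(0,T)$, $\nu\ge0$, $\mu>0$ and

$$F_\nu(u)=\int_{\Omega_T}L(x,t,y_u)\,\mathrm dx\,\mathrm dt+\frac\nu2\int_{\Omega_T}u^2\,\mathrm dx\,\mathrm dt .$$

With $Ay=-\sum_{i,k}\partial_{x_k}[a_{ik}\,\partial_{x_i}y]$, the state $y_u$ is determined by

$$\partial_ty+Ay+a(x,t,y)=u\ \text{ in }\Omega_T,\qquad y=0\ \text{ on }\Sigma_T=\partial\Omega\times(0,T),\qquad y(0)=y_0. \tag{1.1}$$

The functional $j$ is one of the norms

$$j_1(u)=\|u\|_{L^1(\Omega_T)},\qquad j_2(u)=\|u\|_{L^2(0,T;L^1(\Omega))},\qquad j_3(u)=\|u\|_{L^1(\Omega;L^2(0,T))},$$

and $(\mathrm P^i_\nu)$ stands for the problem with $j=j_i$.

Sparse control with $j_1$ goes back to [14]. Its second-order theory for elliptic equations is in [6] for $\nu>0$ and in [4] for $\nu=0$; smaller cones for $\nu=0$ were found in [8]. The functional $j_2$, which lets the spatial support move in time, comes from [5]. The directional sparsity term $j_3$ comes from [11].

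The second-order analysis of all three problems is due to Casas, Herzog and Wachsmuth [7]; related results for other equations are in [10, 12]. Our goal is a simpler proof of the main result of [7]. Under Assumptions 1–3 below, it has three parts.

* **Necessity** (Theorem 4.2; [7, Thm. 4.3]). For all three norms and $\nu\ge0$, the second-order form at a local solution is nonnegative on the critical cone.
* **Sufficiency** (Theorem 5.2; [7, Thms. 5.1, 5.5, 5.11, 5.12]). For all three norms and $\nu>0$, positivity of this form on the nonzero critical directions at a stationary point is equivalent to each of two coercivity conditions on an extended cone. It implies quadratic growth.
* **Explicit growth** (Theorem 5.3; [7, Thms. 5.3, 5.4, 5.8, 5.10]). For $j_1$, $j_2$ and $\nu\ge0$, coercivity with constant $\delta$ at a stationary point implies growth with constant $\delta/4$. If $\nu=0$, both are measured in the norm of the linearized state.

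The closest later work is by Borchard and Wachsmuth [2], who recover results of [7] through the theory of weak second subderivatives. For $j_3$ and $\nu>0$, they enlarge the $L^\infty(\Omega;L^2(0,T))$ neighborhood of [7] to an $L^2(\Omega_T)$ neighborhood. We prove this stronger version.

Our simplification is to regard the three functionals as one norm of type $L^1(L^2(L^1))$. For this norm, the Pythagorean theorem gives a lower bound valid for *every* increment, and a matching upper bound (Lemma 2.2). Necessity and sufficiency then take one proof each, whatever the norm and whether or not the control vanishes. The subdifferentials, the third-order remainder estimates and the technical Lemmas 5.2, 5.6, 5.7 and 5.9 of [7] are not needed. Neither is the theory of subderivatives. From the theory of parabolic equations we use only well-posedness and the standard estimates. The description of sparsity patterns in [7, Sect. 3] is not used and is not repeated.

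Several ingredients are borrowed. The following come from [6, 7]:

* the cones and the second-order forms;
* the removal of almost active points;
* the comparison of $j_2$ with a Hilbert norm;
* the case distinction in Lemma 5.1 and the convex combination in (5.10).

The argument with normalized, weakly convergent directions is classical [1]. Estimating second-order difference quotients along such directions is the viewpoint of [2, 9]. We also claim no priority for the elementary identity (2.9).

Section 2 contains the assumptions and the expansions of $F_\nu$ and $j$. Sections 3, 4 and 5 treat the first-order, second-order necessary and second-order sufficient conditions. Section 5.3 adds a sufficient condition for $(\mathrm P^3_0)$, which was left open in [7]. It gives optimality in the $L^\infty(\Omega;L^2(0,T))$ neighborhoods used there for $\nu>0$.

## 2. Assumptions and preliminary results

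Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded open set with Lipschitz boundary, and let $T>0$. Fix $\hat p,\hat q\in[2,\infty]$ with $\frac1{\hat p}+\frac n{2\hat q}<1$, and put $V=L^{\hat p}(0,T;L^{\hat q}(\Omega))$. The hypotheses are those of [7].

**Assumption 1.** The coefficients $a_{ik}$ belong to $L^\infty(\Omega)$, and $A$ is uniformly elliptic.

**Assumption 2.** We have $y_0\in L^\infty(\Omega)$. The Carathéodory function $a$ is $C^2$ in $y$, with $a(\cdot,\cdot,0)\in V$ and $a(x,t,y)\,y\ge\psi_a(x,t)+C_ay^2$ for some $\psi_a\in V$ and $C_a\in\mathbb R$. On each set $\Omega_T\times[-M,M]$, the derivatives $a_y$ and $a_{yy}$ are bounded, and $a_{yy}$ is uniformly continuous in $y$, uniformly in $(x,t)$.

**Assumption 3.** We have $-\infty<\alpha<0<\beta<\infty$, $\mu>0$ and $\nu\ge0$. The Carathéodory function $L$ is $C^2$ in $y$, with $L(\cdot,\cdot,0)\in L^1(\Omega_T)$. On each set $\Omega_T\times[-M,M]$, we have $|L_y|\le\psi_M$ for some $\psi_M\in V$, and $L_{yy}$ is bounded and uniformly continuous in $y$, uniformly in $(x,t)$.

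We write $\|\cdot\|$ for the norm of $L^2(\Omega_T)$ and $\chi_E$ for the characteristic function of $E$. Pointwise statements hold almost everywhere, and the arguments $(x,t)$ are usually omitted. The space $W(0,T)=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$ is compactly embedded in $L^2(\Omega_T)$. We use two standard facts; see [13, Chaps. III and V] and [3].

**(F1)** Let $\|a_0\|_{L^\infty}\le M$ and $g\in L^2(\Omega_T)$. The equation $\partial_tz+Az+a_0z=g$ with zero initial and boundary values has a unique solution in $W(0,T)$, and $\|z\|_{W(0,T)}\le C_M\|g\|$. If $p,q\in[2,\infty]$ and $\frac1p+\frac n{2q}<1$, then $\|z\|_{L^\infty}\le C_{M,p,q}\|g\|_{L^p(0,T;L^q(\Omega))}$.

**(F2)** For $u\in\mathbb K$, equation (1.1) has a unique solution $y_u\in W(0,T)\cap L^\infty(\Omega_T)$, and $\sup_{u\in\mathbb K}\|y_u\|_{L^\infty}<\infty$.

From now on $\bar u\in\mathbb K$ is fixed, with state $\bar y$. All derivatives are taken at $\bar u$, which we drop from the notation.

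### 2.1. The functional $F_\nu$

For $v\in L^2(\Omega_T)$, let $z_v$ be the solution in (F1) with $a_0=a_y(\bar y)$ and $g=v$. The linear map $v\mapsto z_v$ is injective and compact in $L^2(\Omega_T)$. The adjoint state $\bar\varphi$ solves

$$-\partial_t\bar\varphi+A^*\bar\varphi+a_y(\bar y)\bar\varphi=L_y(\bar y)\ \text{ in }\Omega_T,\qquad\bar\varphi=0\ \text{ on }\Sigma_T,\qquad\bar\varphi(T)=0 .$$

It is bounded, by (F1) applied to $A^*$ in reversed time. Integration by parts gives $\int_{\Omega_T} L_y(\bar y)z_v=\int_{\Omega_T}\bar\varphi\,v$. With the bounded functions $\bar d=\bar\varphi+\nu\bar u$ and $\omega=L_{yy}(\bar y)-\bar\varphi\,a_{yy}(\bar y)$, we set

$$F_\nu'v=\int_{\Omega_T}\bar d\,v,\qquad F_\nu''v^2=\int_{\Omega_T}\omega\,z_v^2+\nu\|v\|^2 . \tag{2.1}$$

**Lemma 2.1.** *As $\|v\|\to0$ with $\bar u+v\in\mathbb K$,*

$$F_\nu(\bar u+v)=F_\nu(\bar u)+F_\nu'v+\tfrac12F_\nu''v^2+o(\|z_v\|^2).$$

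*Proof.* The difference $w=y_{\bar u+v}-\bar y$ solves the equation in (F1) with $g=v$ and $a_0=\int_0^1a_y(\bar y+sw)\,\mathrm ds$. By (F2), $a_0$ is bounded independently of $v$. Taking $p=q=3$ and using $|v|\le\beta-\alpha$, we get $\|w\|_{L^\infty}\le C\|v\|^{2/3}\to0$. Hence, uniformly in $(x,t)$,

$$b:=a(\bar y+w)-a(\bar y)-a_y(\bar y)w=\big(\tfrac12a_{yy}(\bar y)+o(1)\big)w^2,$$

and the same expansion holds for $L$. Since $w=z_{v-b}$, it follows that

$$\int_{\Omega_T}[L(\bar y+w)-L(\bar y)]=\int_{\Omega_T}\Big[\bar\varphi\,(v-b)+\tfrac12L_{yy}(\bar y)w^2\Big]+o(\|w\|^2)=\int_{\Omega_T}\Big[\bar\varphi\,v+\tfrac12\omega\,w^2\Big]+o(\|w\|^2).$$

Finally, $\|w-z_v\|=\|z_b\|\le C\|w\|_{L^\infty}\|w\|=o(\|w\|)$, so $w$ may be replaced by $z_v$ on the right. The expansion of the Tikhonov term is exact. $\square$

### 2.2. The functional $j$

We write $\Omega_T=X\times Y\times Z$, up to the order of the variables, according to the following table. The symbol $*$ denotes a single point of measure one.

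| | $X$ | $Y$ | $Z$ |
|---|---|---|---|
| $j_1$ | $*$ | $*$ | $\Omega_T$ |
| $j_2$ | $*$ | $(0,T)$ | $\Omega$ |
| $j_3$ | $\Omega$ | $(0,T)$ | $*$ |

Let $H=L^2(Y)$. For $v\in L^2(\Omega_T)$, define

$$Nv=\int_Z|v|,\qquad Dv=\int_Z\dot v,\qquad\text{where}\quad\dot v=\begin{cases}\operatorname{sign}(\bar u)\,v&\text{if }\bar u\ne0,\\ |v|&\text{if }\bar u=0.\end{cases}$$

The maps $N,D:L^2(\Omega_T)\to L^2(X;H)$ are positively homogeneous and Lipschitz, and $|Dv|\le Nv$. In all three cases,

$$j(u)=\int_X\|Nu\|_H. \tag{2.2}$$

Put $f=N\bar u$ and $r=\|f\|_H$, so that $r$ is a function on $X$. Let

$$X_0=\{r=0\},\qquad X_+=\{r>0\},\qquad \Omega_T^+=X_+\times Y\times Z.$$

At each point of $X_+$, the function $e=f/r\ge0$ is a unit vector of $H$. Let $\Pi g=g-(e,g)_H\,e$ be the projection onto its orthogonal complement. For $\rho\ge0$ we define

$$j'(v)=\int_{X_0}\|Nv\|_H+\int_{X_+}(e,Dv)_H, \tag{2.3}$$

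$$Q_\rho(v)=\int_{X_+}\frac{\|\Pi Dv\|_H^2}{r+\rho\|Nv\|_H},\qquad j''(v)=Q_0(v)\in[0,\infty]. \tag{2.4}$$

The continuous functional $j'$ is the directional derivative of $j$. Indeed, $\rho^{-1}(N(\bar u+\rho v)-f)$ tends to $Dv$ pointwise as $\rho\searrow0$ and is dominated by $Nv$. The norm of $H$ has gradient $e$ at $f\neq0$, so dominated convergence gives (2.3).

Since $\|\Pi g\|_H^2=\|g\|_H^2-(e,g)_H^2$, the form $j''$ is the one defined in [7, (4.5)–(4.7)]. It vanishes if $j=j_1$ or $\bar u=0$. Otherwise,

$$j_2''(v)=\frac{\|Dv\|_H^2-j_2'(v)^2}{j_2(\bar u)},\qquad j_3''(v)=\int_{X_+}\frac1r\Big[\|v\|_H^2-\frac{(\bar u,v)_H^2}{r^2}\Big]\mathrm dx. \tag{2.5}$$

We also set

$$J_\nu'(v)=F_\nu'v+\mu\,j'(v),\qquad J_\nu''(v)=F_\nu''v^2+\mu\,j''(v). \tag{2.6}$$

**Lemma 2.2.** *For all $v\in L^2(\Omega_T)$ and $\rho>0$,*

$$j(\bar u+\rho v)\ge j(\bar u)+\rho\,j'(v)+\frac{\rho^2}2Q_\rho(v). \tag{2.7}$$

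*If $\rho|v|\le\eta|\bar u|$ on $\{\bar u\ne0\}$ for some $\eta\in(0,1)$, then also*

$$j(\bar u+\rho v)\le j(\bar u)+\rho\,j'(v)+\frac{\rho^2}{2(1-\eta)}\,j''(v). \tag{2.8}$$

*Proof.* We compare the integrands over $X$. On $X_0$ we have $N(\bar u+\rho v)=\rho Nv$, so they agree. At a point of $X_+$, put

$$g=f+\rho Dv,\qquad s=\|g\|_H,\qquad \ell=(e,g)_H=r+\rho\,(e,Dv)_H.$$

Then $|\ell|\le s$, and the Pythagorean theorem gives

$$(s-\ell)(s+\ell)=\|\Pi g\|_H^2=\rho^2\|\Pi Dv\|_H^2. \tag{2.9}$$

Integrating the identity $|\bar u+\rho v|=\big||\bar u|+\rho\dot v\big|$ over $Z$ shows that $N(\bar u+\rho v)\ge|g|$. Hence $\|N(\bar u+\rho v)\|_H-\ell\ge s-\ell$. Since $s+\ell\le2s\le2(r+\rho\|Nv\|_H)$, (2.9) yields (2.7).

Under the additional hypothesis, $|\bar u|+\rho\dot v\ge(1-\eta)|\bar u|$. Therefore $N(\bar u+\rho v)=g\ge(1-\eta)f$. Now $\|N(\bar u+\rho v)\|_H-\ell=s-\ell$ and $s+\ell\ge2\ell\ge2(1-\eta)r$, so (2.9) yields (2.8). $\square$

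## 3. First-order optimality conditions

We call $\bar u$ a *local solution* if it minimizes $J_\nu$ among the elements of $\mathbb K$ in some $L^2(\Omega_T)$ ball around $\bar u$. The closure of the cone generated by $\mathbb K-\bar u$ is

$$\mathcal T=\{v\in L^2(\Omega_T):v\ge0\text{ where }\bar u=\alpha,\ \ v\le0\text{ where }\bar u=\beta\};$$

see [1, Lem. 6.34]. We call $\bar u$ *stationary* if

$$J_\nu'(v)\ge0\quad\forall v\in\mathcal T. \tag{3.1}$$

**Theorem 3.1.** *Every local solution of $(\mathrm P_\nu)$ is stationary.*

*Proof.* For $v\in\mathbb K-\bar u$, Lemma 2.1 gives $J_\nu'(v)=\lim_{\rho\searrow0}\rho^{-1}[J_\nu(\bar u+\rho v)-J_\nu(\bar u)]\ge0$. This extends to $\mathcal T$ by homogeneity and continuity. $\square$

**Remark 3.2.** Condition (3.1) says that $\bar u$ minimizes the continuous convex function $u\mapsto F_\nu'u+\mu j(u)$ over $\mathbb K$. By the sum rule for subdifferentials, this holds if and only if some $\bar\lambda\in\partial j(\bar u)$ satisfies $\int_{\Omega_T}(\bar\varphi+\nu\bar u+\mu\bar\lambda)\,v\ge0$ for all $v\in\mathcal T$. So stationarity is exactly the optimality system of [7, Thm. 3.1]. We shall not need $\bar\lambda$.

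## 4. Second-order necessary optimality conditions

For stationary $\bar u$, the critical cone is

$$C_{\bar u}=\{v\in\mathcal T:J_\nu'(v)=0\}.$$

**Lemma 4.1.** *If $v\in C_{\bar u}$ and $E\subset\Omega_T^+$ is measurable, then $(1-\chi_E)v\in C_{\bar u}$.*

*Proof.* The map $D$ is additive on functions with disjoint supports, and $\chi_Ev$ vanishes over $X_0$. So (2.3) gives $J_\nu'(\chi_Ev)+J_\nu'((1-\chi_E)v)=J_\nu'(v)=0$. Both terms are nonnegative by (3.1). $\square$

**Theorem 4.2.** *Let $j\in\{j_1,j_2,j_3\}$ and $\nu\ge0$. If $\bar u$ is a local solution of $(\mathrm P_\nu)$, then $J_\nu''(v)\ge0$ for all $v\in C_{\bar u}$.*

*Proof.* Fix $v\in C_{\bar u}$ and $\sigma>0$. Let $w$ be zero over $\{0<r<\sigma\}$ and equal to $v$ elsewhere. Then $w\in C_{\bar u}$ by Lemma 4.1, and $j''(w)\le j''(v)$. For $0<\rho<1$ put

$$E_\rho=\{\bar u+\rho w\notin[\alpha,\beta]\}\cup\{0<|\bar u|<\sqrt\rho\,|w|\},\qquad w_\rho=(1-\chi_{E_\rho})w.$$

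Then $\bar u+\rho w_\rho\in\mathbb K$, and (2.8) applies to $w_\rho$ with $\eta=\sqrt\rho$. Since $w\in\mathcal T$, almost every point lies outside $E_\rho$ for all small $\rho$. Thus $w_\rho\to w$ in $L^2(\Omega_T)$ as $\rho\to0$. Moreover $j''(w_\rho)\to j''(w)$, because only the set $\{r\ge\sigma\}$ contributes to these integrals.

Next we estimate $J_\nu'(w_\rho)$. Setting $w$ to zero on $E_\rho\cap\Omega_T^+$ preserves $J_\nu'=0$, by Lemma 4.1. Setting it to zero on the rest of $E_\rho$ does not increase $j'$, by (2.3). On that rest $\bar u=0$, and hence $\rho|w|>\gamma:=\min\{-\alpha,\beta\}$. Therefore

$$J_\nu'(w_\rho)\le\|\bar d\|_{L^\infty}\int_{\{\rho|w|>\gamma\}}|w|\le\frac\rho\gamma\,\|\bar d\|_{L^\infty}\int_{\{\rho|w|>\gamma\}}w^2=o(\rho).$$

For small $\rho$, local optimality, Lemma 2.1 and (2.8) give

$$0\le\frac2{\rho^2}\big[J_\nu(\bar u+\rho w_\rho)-J_\nu(\bar u)\big]\le\frac2\rho J_\nu'(w_\rho)+F_\nu''w_\rho^2+\frac{\mu\,j''(w_\rho)}{1-\sqrt\rho}+o(1).$$

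Letting $\rho\to0$, we obtain $0\le F_\nu''w^2+\mu j''(w)\le F_\nu''w^2+\mu j''(v)$. As $\sigma\to0$, we have $w\to v$ in $L^2(\Omega_T)$, and the assertion follows. $\square$

## 5. Second-order sufficient optimality conditions

Throughout this section $\bar u$ is stationary. For $\tau>0$ let

$$C_{\bar u}^\tau=\{v\in\mathcal T:J_\nu'(v)\le\tau\|v\|\}\supset C_{\bar u}.$$

To treat both cases together, we put $\|v\|_\nu=\|v\|$ if $\nu>0$ and $\|v\|_\nu=\|z_v\|$ if $\nu=0$. By (F1) and (2.1), there is $c>0$ with

$$\|z_v\|\le c\|v\|_\nu,\qquad\|v\|_\nu\le c\|v\|,\qquad|F_\nu''v^2|\le c\|v\|_\nu^2\qquad\forall v\in L^2(\Omega_T). \tag{5.1}$$

All the growth estimates come from the following lemma.

**Lemma 5.1.** *Given $\delta,\tau>0$, there is $\rho_0>0$ with the following property. Let $u=\bar u+\rho v\in\mathbb K$ with $\|v\|=1$ and $0<\rho<\rho_0$. If $v\notin C_{\bar u}^\tau$, or if*

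$$F_\nu''v^2+\mu\,Q_\rho(v)\ge\tfrac23\delta\,\|v\|_\nu^2, \tag{5.2}$$

*then $J_\nu(u)\ge J_\nu(\bar u)+\frac\delta4\|u-\bar u\|_\nu^2$.*

*Proof.* Note that $v\in\mathcal T$. For small $\rho_0$, Lemma 2.1, (2.7) and (5.1) give

$$J_\nu(u)-J_\nu(\bar u)\ge\rho\,J_\nu'(v)+\frac{\rho^2}2\big[F_\nu''v^2+\mu\,Q_\rho(v)\big]-\frac\delta{12}\rho^2\|v\|_\nu^2 .$$

If (5.2) holds, the assertion follows from $J_\nu'(v)\ge0$. If $v\notin C_{\bar u}^\tau$, the right-hand side is at least $\rho\tau-C\rho^2$, with $C$ independent of $v$. For small $\rho_0$ this exceeds $\frac\delta4c^2\rho^2\ge\frac\delta4\|u-\bar u\|_\nu^2$. $\square$

### 5.1. Problem $(\mathrm P_\nu)$ with $\nu>0$

**Theorem 5.2.** *Let $j\in\{j_1,j_2,j_3\}$ and $\nu>0$, and let $\bar u$ be stationary. These three conditions are equivalent:*

$$J_\nu''(v)>0\quad\forall v\in C_{\bar u}\setminus\{0\}, \tag{5.3}$$

$$\exists\,\delta,\tau>0:\quad J_\nu''(v)\ge\delta\|v\|^2\quad\forall v\in C_{\bar u}^\tau, \tag{5.4}$$

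$$\exists\,\delta,\tau>0:\quad J_\nu''(v)\ge\delta\|z_v\|^2\quad\forall v\in C_{\bar u}^\tau. \tag{5.5}$$

*If they hold, there are $\delta',\varepsilon>0$ such that*

$$J_\nu(u)\ge J_\nu(\bar u)+\delta'\|u-\bar u\|^2\quad\text{for all }u\in\mathbb K\text{ with }\|u-\bar u\|<\varepsilon. \tag{5.6}$$

*Proof.* Since $v\mapsto z_v$ is bounded and injective, (5.4) $\Rightarrow$ (5.5) $\Rightarrow$ (5.3). Assume (5.3). We claim that for some $\tau>0$,

$$F_\nu''v^2+\mu\,Q_\tau(v)\ge\tau\quad\text{for all }v\in C_{\bar u}^\tau\text{ with }\|v\|=1. \tag{5.7}$$

As $Q_\rho\ge Q_\tau$ for $0\le\rho\le\tau$, this gives (5.4) by homogeneity and (5.6) by Lemma 5.1.

Suppose that (5.7) fails for every $\tau=1/k$, and let $v_k$ be a unit vector violating it. Along a subsequence, $v_k\rightharpoonup v$ and $|v_k|\rightharpoonup\xi$ in $L^2(\Omega_T)$. Here $v\in\mathcal T$, $\|v\|\le1$ and $\xi\ge|v|$. Consequently,

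$$Dv_k\rightharpoonup Dv+m\ \text{ in }L^2(X;H),\qquad\text{where}\quad m=\int_Z\chi_{\{\bar u=0\}}(\xi-|v|)\ge0 .$$

*Step I. The first-order term.* The integral over $X_0$ in (2.3) is convex and continuous in $v$, hence weakly lower semicontinuous. Since $J_\nu'(v_k)\le1/k$, we get

$$J_\nu'(v)+\mu\int_{X_+}(e,m)_H\le0 .$$

Both terms are nonnegative. Thus $v\in C_{\bar u}$, and $em=0$ on $X_+\times Y$. Where $e=0$, the control $\bar u$ vanishes on the whole fiber $Z$, so $Dv=Nv\ge0$. Therefore $\Pi m=m$ and $(Dv,m)_H\ge0$ on $X_+$, which gives

$$\|\Pi(Dv+m)\|_H^2=\|\Pi Dv\|_H^2+2(Dv,m)_H+\|m\|_H^2\ge\|\Pi Dv\|_H^2. \tag{5.8}$$

*Step II. The second-order term.* Fix $\sigma>0$ and put $X_\sigma=\{r\ge\sigma\}$. On $X_\sigma$, the weights $\kappa_k=(r+\frac1k\|Nv_k\|_H)^{-1/2}$ are bounded by $\sigma^{-1/2}$. They converge to $r^{-1/2}$ in measure, since $Nv_k$ is bounded in $L^2(X;H)$. Hence $\kappa_k\Pi Dv_k\rightharpoonup r^{-1/2}\Pi(Dv+m)$ in $L^2(X_\sigma;H)$. Weak lower semicontinuity of the norm and (5.8) give

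$$\liminf_{k\to\infty}Q_{1/k}(v_k)\ge\int_{X_\sigma}\frac{\|\Pi Dv\|_H^2}r .$$

Letting $\sigma\to0$, we find $\liminf_kQ_{1/k}(v_k)\ge j''(v)$.

*Step III. Conclusion.* By compactness $z_{v_k}\to z_v$ in $L^2(\Omega_T)$, so $F_\nu''v_k^2\to F_\nu''v^2+\nu(1-\|v\|^2)$. Passing to the limit in $F_\nu''v_k^2+\mu Q_{1/k}(v_k)<1/k$ yields

$$J_\nu''(v)+\nu(1-\|v\|^2)\le0 .$$

This contradicts (5.3) if $v\ne0$, and it contradicts $\nu>0$ if $v=0$. $\square$

### 5.2. Problems $(\mathrm P^1_\nu)$ and $(\mathrm P^2_\nu)$ with $\nu\ge0$

We now allow $\nu=0$ and keep track of the constant. Suppose that $\delta,\tau>0$ satisfy

$$J_\nu''(v)\ge\delta\|v\|_\nu^2\quad\forall v\in C_{\bar u}^\tau. \tag{5.9}$$

This is (5.4) if $\nu>0$ and (5.5) if $\nu=0$. Choose $\theta\in(0,1)$ with $\theta\delta-(1-\theta)c\ge\frac34\delta$. For any of the three norms, (5.1) then gives

$$F_\nu''v^2+\mu\theta\,j''(v)=\theta J_\nu''(v)+(1-\theta)F_\nu''v^2\ge\tfrac34\delta\,\|v\|_\nu^2\quad\forall v\in C_{\bar u}^\tau. \tag{5.10}$$

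**Theorem 5.3.** *Let $j\in\{j_1,j_2\}$ and $\nu\ge0$. If $\bar u$ is stationary and satisfies (5.9), there is $\varepsilon>0$ such that*

$$J_\nu(u)\ge J_\nu(\bar u)+\frac\delta4\|u-\bar u\|_\nu^2\quad\text{for all }u\in\mathbb K\text{ with }\|u-\bar u\|<\varepsilon .$$

*Proof.* Here $X$ is a single point. If $\bar u=0$, then $Q_\rho=j''=0$. Otherwise $r$ is a positive number and

$$Q_\rho(v)=\frac r{r+\rho\,j(v)}\,j''(v).$$

In both cases, for small $\rho$ we have $Q_\rho(v)\ge\theta j''(v)$ for all $v$ with $\|v\|=1$. By (5.10), every unit vector of $C_{\bar u}^\tau$ then satisfies (5.2), and Lemma 5.1 applies. $\square$

This completes the proof of the three results listed in the introduction.

### 5.3. Problem $(\mathrm P^3_0)$

For $j_3$, the bound $Q_\rho\ge\theta j''$ may fail because $r$ can be arbitrarily small. However, no control constraint is active where $r$ is small, so the direction can be modified freely there.

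**Theorem 5.4.** *Let $j=j_3$ and $\nu=0$. If $\bar u$ is stationary and satisfies (5.9), there is $\varepsilon>0$ such that*

$$J_0(u)\ge J_0(\bar u)+\frac\delta4\|z_{u-\bar u}\|^2\quad\text{for all }u\in\mathbb K\text{ with }\|u-\bar u\|_{L^\infty(\Omega;L^2(0,T))}<\varepsilon .$$

*Proof.* The contribution of $\Omega_T^+$ to $J_0'(v)$ is the linear expression $\int_{\Omega_T^+}(\bar\varphi+\mu\bar u/r)\,v$. Testing (3.1) with $v=-\chi_E\bar u$, $E\subset\Omega_T^+$, gives $(\bar\varphi+\mu\bar u/r)\bar u\le0$ on $\Omega_T^+$. Hence $\mu|\bar u|\le r\|\bar\varphi\|_{L^\infty}$. For small $\sigma>0$ we therefore have $\alpha<\bar u<\beta$ over $B=\{0<r<\sigma\}$. By (3.1) again, $\bar\varphi+\mu\bar u/r=0$ over $B$.

Let $\rho_0$ be given by Lemma 5.1 for $\delta$ and $\tau/2$. With $\sigma$ to be fixed below, take

$$\varepsilon=\min\{(\theta^{-1}-1)\sigma,\ |\Omega|^{-1/2}\rho_0\}.$$

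Let $u=\bar u+\rho v$ be as in the statement, with $\|v\|=1$ and $\rho>0$. Then $\rho<\rho_0$, so it suffices to prove (5.2) when $v\in C_{\bar u}^{\tau/2}$.

Write $v=w+h$, where $w=r^{-2}(\bar u,v)_H\,\bar u$ over $B$ and $w=v$ elsewhere. By the first paragraph, $w\in\mathcal T$ and $J_0'(w)=J_0'(v)\le\tau/2$. On $B$ we have $\Pi Dw=0$ and $\|\Pi Dv\|_H=\|h\|_H$; compare (2.5). Since $r+\rho\|Nv\|_H\le r+\varepsilon\le\theta^{-1}\max\{r,\sigma\}$, it follows that

$$Q_\rho(v)\ge\theta\,j''(w)+\frac\theta\sigma\|h\|^2. \tag{5.11}$$

*Case I: $\|h\|>1/2$.* Then $Q_\rho(v)\ge\theta/(4\sigma)$. The other terms in (5.2) are bounded independently of $v$ and $\sigma$, by (5.1). So (5.2) holds for small $\sigma$.

*Case II: $\|h\|\le1/2$.* Then $\|w\|\ge1/2$, so $w\in C_{\bar u}^\tau$. Young's inequality gives a constant $C_1$, independent of $v$ and $\sigma$, such that

$$F_0''v^2-\tfrac23\delta\|z_v\|^2=\int_{\Omega_T}(\omega-\tfrac23\delta)(z_w+z_h)^2\ge F_0''w^2-\tfrac34\delta\|z_w\|^2-C_1\|h\|^2 .$$

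Add $\mu$ times (5.11) and apply (5.10) to $w$. This proves (5.2) as soon as $\mu\theta/\sigma\ge C_1$.

None of the restrictions on $\sigma$ depends on $u$, so the proof is complete. $\square$

The smaller neighborhood is needed only for the pointwise bound $\rho\|Nv\|_H\le\varepsilon$ behind (5.11). We do not decide whether Theorem 5.4 holds in an $L^2(\Omega_T)$ neighborhood.
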